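# Distinguishing Markov Random Fields with Randomly Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Mossel, and Vadhan showed that it is NP-hard to tell which of two given bounded-degree Markov random fields produced a sequence of samples, if some nodes are hidden. Their reduction chooses the hidden nodes, and it hides all but one. We ask what happens when the models are fixed first, and each node is then hidden from all samples independently with probability $p$. For models of degree $d$ whose weights lie between two positive constants, we show the following.

- The problem is still NP-hard when $p$ is of order $1/d$. In particular, for large constant degree it is NP-hard when a random 99% of the nodes are revealed.
- If learning parity with noise is hard, the threshold is exactly $1/(d-1)$. Below it, a polynomial-time algorithm succeeds for almost all hidden sets. Above it, every such algorithm fails for a constant fraction of them, even on efficiently samplable models.

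The main construction is a Markov random field at constant temperature whose samples encode a satisfying assignment of a circuit, while a random set of its nodes can be simulated without that assignment.

## 1 Introduction

We ask whether hidden nodes make inference in Markov random fields hard when no adversary chooses where they are.

Bogdanov, Mossel, and Vadhan [1] considered a minimal inference task: given two models and samples from one of them, name the source. They proved it NP-hard, and cryptographically hard for efficiently samplable models. Later work gave hardness results for learning restricted Boltzmann machines [2] and for learning to sample from partially observed Ising models [3]. All of these reductions place a computation on certain nodes and then hide those nodes. Hardness of testing is also known without hidden nodes, but it uses hard constraints, or interactions whose total strength at a node grows with the size of the model [4].

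On the algorithmic side, local statistics suffice to reconstruct fully observed bounded-degree models, and certain models with isolated hidden nodes [5]. They also suffice if a fresh random set of nodes is erased from each sample, since every neighborhood is then seen in full from time to time [6].

We study the intermediate case of a hidden set that is random but permanent, as in a network where some sensors have failed. If the hidden components are small, local statistics should still work. It is much less clear that large hidden components make the problem hard. The models are written down before anyone knows where these components will be. The observer therefore sees a constant fraction of every large gadget, and a reduction must generate all of those values without solving the problem that the gadget encodes. We show that this can be done.

### 1.1 Definitions and Main Results

A *model* $M$ over an alphabet $\Sigma$ is a graph with a weight function on $\Sigma^2$ for each edge. Its distribution $\mu_M$ gives each assignment of symbols to the nodes a probability proportional to the product of the edge weights. The model is *$\lambda$-soft* if all weights are rationals in $[\lambda,1]$. We write $\mu_{M|V}$ for the marginal on a set $V$ of revealed nodes. The following is the problem of [1], restricted to soft models. The parameters $d$, $\Sigma$, and $\lambda>0$ are constants.

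**Problem SAMP**

INPUT: $\lambda$-soft models $M_0,M_1$ over $\Sigma$, of degree at most $d$ and on the same $n$ nodes, and a set $V$ of nodes.

PROMISE: $\mu_{M_0|V}$ and $\mu_{M_1|V}$ are at statistical distance at least $1/3$.

PROBLEM: Find $b$, given an oracle $S_b$ for independent samples of $\mu_{M_b|V}$.

An algorithm $D$ *fails* on $(M_0,M_1,V)$ if the promise holds and $\Pr[D^{S_b}(M_0,M_1,V)=b]\le 2/3$ for some $b$. Its *failure rate* is
$$\limsup_{n\to\infty}\ \sup_{M_0,M_1}\ \Pr_V[D\text{ fails on }(M_0,M_1,V)],$$
where each node is left out of $V$ independently with probability $p$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For $d\ge3$ and $0<p<1$ with $p/(1-p)\ge C/d$, there are $\Sigma$ and $\lambda$ such that, unless* NP = RP, *every randomized polynomial-time algorithm for* SAMP *has failure rate at least $p/20$.*

To locate the threshold exactly we use the standard *learning parity with noise* (LPN) assumption [7], in the following form. For every constant $0<\rho<1/2$, the pair $(A,As+\pi)$ is computationally indistinguishable from uniform. Here $A\in\mathbb F_2^{5m\times m}$ and $s\in\mathbb F_2^m$ are uniform, and the bits of $\pi$ are independent with mean $\rho$.

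**Theorem 2.** *For $d\ge3$ and $1/(d-1)<p<1$, there are $\Sigma$, $\lambda$, and $c>0$ such that, under LPN, every randomized polynomial-time algorithm for* SAMP *has failure rate at least $c$. This holds even for models that can be sampled in polynomial time with negligible error.*

The following converse is proved in Appendix A.

**Theorem 3.** *Fix any $d\ge3$, $\Sigma$, and $\lambda$. If $p<1/(d-1)$, then* SAMP *has a polynomial-time algorithm with failure rate $0$. For every $p$, it has one with failure rate at most $1-(1-p)^{2d+1}$.*

Thus in degree 3, revealing a random 51% of the nodes makes the problem easy, and under LPN revealing 49% does not. For large $d$, the range of $p$ in Theorem 1 is optimal up to a constant factor. The last part of Theorem 3 shows that hardness cannot hold for almost all $V$. Our alphabets are large constants. We leave open the threshold for binary alphabets, and whether NP-hardness extends down to $1/(d-1)$.

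The hardness proofs must meet two opposing demands. Soft constraints are violated at a constant rate, so information must be stored redundantly. But a bit that is copied many times will be revealed. Related tensions arise for circuits subject to random probing [8, 9] and faults [10], and leakage resilience has been derived from quantum fault tolerance [11]. Here the faults come from a Gibbs measure, so their distribution can depend on the secret, and we must sample them too.

Section 2 stores the solution of a linear system reliably and privately against a small rate of exposure. Section 3 turns this into a model that tolerates a large rate. Sections 4 and 5 prove Theorems 1 and 2.

## 2 Keeping a Secret at Constant Temperature

A *check system* has variables over $\mathbb F_2$ and a set of checks. A check $f$ consists of a list of variables, a polynomial $q_f$ in them, and a penalty $\eta_f\in(0,1)$. It is *violated* when $q_f=1$. The *syndrome* of an assignment is its set $\omega$ of violated checks. The weight of the syndrome, and of the assignment, is $w(\omega)=\prod_{f\in\omega}\eta_f$.

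Let $\Psi$ be a solvable system of affine equations over $\mathbb F_2$, with solution set $\mathcal X$. Each equation lists at most three variables, at least one with a nonzero coefficient. Some variables are *marked*. Let $k$ be ten times the total number of variables and equations, so $|\mathcal X|\le2^{k/10}$.

**Lemma 1.** *There is an absolute constant $K$ and a polynomial-time algorithm that turns $\Psi$ into a system of affine checks, called the* vault. *Each check lists at most four variables, and each variable is listed at most five times. Each marked variable $j$ has a distinguished vault variable $\tilde x_j$, its* tip. *For any penalties bounded by $\eta\le1/K$, the following hold.*

*(a) Syndromes are either* tame *or* wild. *The total weight of the wild ones is at most $2^{-k}$ times that of the tame ones. An assignment with tame syndrome $\omega$ has a* secret *$x\in\mathcal X$, and all pairs $(\omega,x)$ have equally many assignments. The tips are $\tilde x_j=x_j+e_j(\omega)$, for an efficiently computable function $e$.*

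*(b) Take disjoint groups $G_i$ of at most 24 marked variables, and functions $\phi_i:\mathbb F_2^{G_i}\to[0,1]$ with $\phi_i(0)=1$. On tame syndromes let*
$$P_\phi(\omega)\propto w(\omega)\prod_i\phi_i(e(\omega)|_{G_i}),$$
*and write $P$ when there are no groups. Then $P_\phi$ can be sampled in polynomial time with error $2^{-k}$. For every set $S$ of marked variables,*
$$P_\phi[e_j=1\text{ for all }j\in S]\le(K\eta)^{|S|}.$$
*Moreover, $P[e=0]\ge\exp(-K\eta\cdot\#\mathrm{marked})$.*

*(c) Certain sets $E$ of vault variables are called* sparse. *Each $E$* leaks *certain marked variables, including those whose tips lie in $E$. If $E$ is sparse, then the restriction to $E$ of a uniform assignment with given $(\omega,x)$ can be sampled efficiently from $\omega$ and the leaked coordinates of $x$.*

*If $E$ is random and $\Pr[S\subseteq E]\le\delta^{|S|}$ for all $S$, where $\delta\le1/K$, then $E$ is sparse with probability at least $1-2^{-k}$. Each marked variable leaks with probability at most $K\delta$.*

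*Sparsity and leakage can be decided efficiently. They, and the lists of the vault, do not depend on the coefficients of $\Psi$.*

We store each bit in a slab of Wegner's three-dimensional $\mathbb Z_2$ gauge theory [12], which is known to retain a nonlocal classical bit at positive temperature [13]. The bit is the sum of the edge variables along a path from floor to ceiling. Making it ambiguous takes a long loop of violated checks, and reading it takes an entire path. For a marked bit, the ceiling descends to distance one from the floor at a single point, much as in state injection for topological codes [14].

*Proof.* We may assume that $\Psi$ is homogeneous. Otherwise, use its homogeneous part, and shift the secrets and the tip variables by a fixed solution.

**Construction.** For each variable $j$, take a copy $Q_j$ of the integer box
$$-k\le u_1\le k^2,\qquad -k\le u_2\le k,\qquad 0\le h\le k.$$
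We call $u=(u_1,u_2)$ a *column*. The *floor* is the plane $h=0$. The *ceiling* is the plane $h=k$ if $j$ is unmarked, and the set $h\ge\min(k,1+\|u\|_\infty)$ if $j$ is marked. The part of a ceiling below height $k$ is its *funnel*.

An edge or unit square is *frozen* if it lies within the floor or within the ceiling. Frozen edges have value 0, and every other edge is a variable. The tip is the edge from $(0,0,0)$, its *foot*, to $(0,0,1)$. There are two kinds of checks.

- For each unfrozen square, check the sum of its four edges.
- Let equation $i$ be $\sum_jc_jx_j=0$, and call the plane $u_1=(i+1)k$ its *wall*. For each unfrozen edge of this wall, check the sum of its copies in the listed boxes, with coefficients $c_j$.

Let $\Gamma$ be the graph obtained from the boxes by identifying, for each $i$, the copies of wall $i$ in the listed boxes. It has degree at most 10 and size polynomial in $k$. Each of its edges carries at most three variables.

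The *gradient* of a function $g$ on vertices gives each edge the sum of $g$ at its ends. An assignment violates no check exactly when, in each box, it is the gradient of some $g_j$ such that:

- $g_j$ is 0 on the floor and a constant $x_j$ on the ceiling;
- $\sum_jc_jg_j=0$ on the wall of each equation.

Call this a *ground state* with secret $x$. Necessarily $x\in\mathcal X$, and tip $j$ equals $x_j$. Every $x\in\mathcal X$ occurs, by taking $g_j=0$ off the ceiling. By linearity, all occur equally often.

**Syndromes.** Locate each check at a corner of its square or edge. Two checks are *near* if their locations are within distance 3 in $\Gamma$. Components of a set of checks are defined by nearness. At most $O(1)^\ell$ connected sets of size $\ell$ contain any given check.

The checks on the faces of a cube sum to zero identically. So do the wall checks around a square of a wall, together with the checks on that square in the boxes with $c_j=1$. A set of checks is *closed* if it meets each of these families evenly. Every syndrome is closed. So is each component of a closed set, because the members of a family are pairwise near. A connected closed set is *small* if it has at most $k/10$ checks.

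*Claim. Every small set $\gamma$ is the syndrome of an efficiently computable assignment $a^\gamma$ with at most one nonzero tip. If there is such a tip, then $\gamma$ lies within distance $11|\gamma|$ of its foot.*

To see this, note that $\gamma$ lies over a square $D$ of columns, of side at most $3|\gamma|<k/2$. In $Q_j$, the squares of $\gamma$ meet every cube evenly. Since the box is contractible, some assignment $a_j$ to all its edges violates exactly these squares. The floor and ceiling are disjoint and simply connected, and they contain no violated square. So after adding a gradient, $a_j$ vanishes on frozen edges.

Let $W_j(u)$ be the sum of $a_j$ along column $u$. For adjacent columns, $W_j(u)+W_j(u')$ is the parity of the number of violated squares between them. The columns outside $D$ are connected, so $W_j$ is constant there. Adding the gradient of the ceiling's indicator if necessary, we make $W_j=0$ outside $D$.

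On a wall, let $\zeta$ be $\sum_jc_ja_j$ plus the indicator of the wall checks in $\gamma$. As $\gamma$ is closed, $\zeta$ sums to zero around every square. It vanishes on frozen edges and sums to zero along a column outside $D$. Hence it is the gradient of a function on the wall that vanishes on the floor and ceiling. Extend this function by zero to one box with $c_j=1$, and add its gradient to $a_j$. This corrects the wall checks and changes no square check, other wall, or column sum. Doing so for every wall gives $a^\gamma$.

Tip $j$ now equals $W_j(0)$. If it is nonzero, then $0\in D$, so $\gamma$ is far from the walls and lies in $Q_j$ alone. Each of its squares has a corner outside the ceiling, and so of height at most $3|\gamma|$. Its location is within distance $9|\gamma|+2$ of the foot. This proves the claim.

We say that $\gamma$ *affects* the nonzero tip, if there is one. Counting connected sets gives, for each tip,
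$$\sum_{\gamma\text{ affects the tip}}\eta^{|\gamma|}=O(\eta).\tag{1}$$

**Part (a).** A syndrome is tame if all its components are small. By the claim, any union of small sets, no two of them near, is a tame syndrome. For tame $\omega$, let $a^\omega$ be the sum of $a^\gamma$ over its components, and let $e(\omega)$ list the tips of $a^\omega$. The assignments with syndrome $\omega$ are the sums of $a^\omega$ and a ground state. They inherit the secret of that ground state.

Removing the large components of a wild syndrome leaves a tame one. The ratio of wild weight to tame weight is therefore at most
$$\prod_{\gamma\text{ connected},\ |\gamma|>k/10}(1+\eta^{|\gamma|})-1\le2^{-k},$$
provided $K$ is large enough.

**Part (b).** Suppose $e_j(\omega)=1$ for all $j\in S$. Delete every component that affects a tip in $S$ or in a group meeting $S$. This leaves a tame syndrome and does not decrease $\prod_i\phi_i$. At least one component was deleted for each $j\in S$. Summing over the deleted components with (1) bounds the probability by
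$$\big((e^{O(\eta)}-1)\,e^{23\cdot O(\eta)}\big)^{|S|}\le(K\eta)^{|S|}.$$
Deleting all components that affect tips gives the lower bound on $P[e=0]$ in the same way.

For sampling we use [15, Theorem 5], which says the following. In a graph of degree $\Delta$, let *polymers* be connected vertex sets labeled from an alphabet of size $q$. Suppose their weights are efficiently computable, and that a polymer with $\ell$ vertices has weight at most $(e^5q^3\Delta^3)^{-\ell}$. Then a family of disjoint, nonadjacent polymers can be sampled with probability proportional to the product of its weights. The time is polynomial in the size of the graph and the logarithm of the inverse error.

Join vertices of $\Gamma$ at distance at most 3, and join the feet of tips in the same group. The *support* of $\omega$ consists of the locations of its checks, together with a fixed shortest path from each component to the foot of the tip it affects, if any. Label each vertex of the support by the set of checks of $\omega$ located there, and take the connected pieces as polymers.

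This is a bijection between tame syndromes and families of disjoint, nonadjacent polymers. All components affecting one group belong to one polymer, so the weight defining $P_\phi$ factors over polymers. A polymer with $\ell$ vertices contains at least $\ell/12$ checks, so its weight is at most $\eta^{\ell/12}$. The cited theorem applies.

**Part (c).** An edge of $\Gamma$ is *exposed* if it carries a variable in $E$. Call $E$ sparse if there is no simple exposed path of length $k$. Say that $j$ leaks if an exposed path of length less than $k$ joins the funnel of $Q_j$ to a floor. Such a path cannot reach a wall, so it stays in $Q_j$.

Let $E$ be sparse, and let $x\in\mathcal X$ vanish on the leaked coordinates. Let $R$ consist of the ceilings and all vertices joined to them by exposed paths. Set $g_j=x_j\mathbf 1_R$. If $R$ meets the floor of $Q_j$, then $j$ leaks, so $x_j=0$. Thus $g$ defines a ground state with secret $x$, and this ground state vanishes on $E$.

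Adding such ground states shows that two secrets with the same leaked coordinates induce the same distribution on $E$. To sample it, use linear algebra to pick any secret with the given leaked coordinates, and add to $a^\omega$ a uniform ground state with that secret.

Finally, a random $E$ fails to be sparse with probability at most $|\Gamma|(30\delta)^k\le2^{-k}$. A path from $(u,0)$ to the funnel has length at least $1+\|u\|_\infty$. So $j$ leaks with probability at most $\sum_u\sum_{\ell>\|u\|_\infty}(6\delta)^\ell\le K\delta$. □

## 3 From Checks to Models

We will extend the vault by checks of degree at most two on the tips, and by *displays*. A display of a tip $\tilde x$ consists of new variables $\alpha_1,\dots,\alpha_r$ and the checks $\tilde x+\alpha_1,\ \alpha_1+\alpha_2,\ \dots,\ \alpha_{r-1}+\alpha_r$.

The variables will be partitioned into *sites*. A site is a single variable or a group of at most 24 tips. Each added check, apart from those in displays, lies within one site, and each site has at most one display. Two sites are *neighbors* if some check lists variables from both. A vault site has at most $\Delta=360$ neighboring vault sites.

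A *host* is a graph with one connected *block* of nodes for each site, and at least one edge between the blocks of any two neighbors. Each block has a nonempty set of *holders*. The holders must be pairwise adjacent if some check multiplies variables of that site. A display variable has a one-node block. All other blocks have constant size at least two.

We define a model on the host using additive secret sharing, with cross terms treated as in [16]. Each holder has a one-bit share of every variable of its site. The sums of the shares form an assignment $a$ to the check system. For a check $f$, let $R_f$ be the connected subgraph induced by the blocks of its listed variables. Expanding in the shares gives
$$q_f(a)=\sum_{u\in R_f}\ell_{f,u}+\sum_{uv\in R_f}m_{f,uv},$$
where $\ell_{f,u}$ depends on the shares at $u$, and $m_{f,uv}$ on the shares at the ends of the edge $uv$. The constant term of $q_f$ is included in $\ell_{f,u}$ for one node $u$, the *anchor* of $f$.

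Besides its shares, a node $u\in R_f$ holds a bit $c_{f,u,v}$ for each neighbor $v$ in $R_f$. Its possible states are those satisfying the *node equations*
$$\sum_vc_{f,u,v}=\ell_{f,u}.\tag{2}$$
After eliminating one bit per equation and padding with unused bits, all nodes have the same constant-size alphabet $\Sigma$. Define the *defects* by the *edge equations*
$$\nu_{f,uv}=c_{f,u,v}+c_{f,v,u}+m_{f,uv}.\tag{3}$$
An edge has weight $\varepsilon^i$ if $i$ of its defects are 1. For a rational constant $\varepsilon\in(0,1)$, this is a soft model.

Summing (2) and (3) gives $\sum_{uv}\nu_{f,uv}=q_f(a)$. Flipping two of the bits $c_{f,u,\cdot}$ preserves (2) and flips two defects. Since $R_f$ is connected, every defect vector of the right parity arises equally often, whatever the shares. This has three consequences.

- The assignment $a$ is distributed according to the check system, with penalties $\eta_f=\tanh(N_f\operatorname{artanh}\varepsilon)\le N_f\varepsilon$. Here $N_f$ is the number of edges of $R_f$.
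- Given $a$, the defects are independent bits of mean $\varepsilon/(1+\varepsilon)$, conditioned on having parity $q_f(a)$ for each $f$.
- Given $(a,\nu)$, the states are uniform among the solutions of (2) and (3) whose shares sum to $a$.

Now fix $V$. A *cover* designates some vault sites as *covered* and gives each of them a *core*. A core is a connected set of at least two hidden nodes in the block, including a holder. The cores of neighboring covered sites must be adjacent. Thus the union $C_f$ of the cores in $R_f$ is connected or empty.

**Lemma 2.** *Conditioned on $(a,\nu)$, the states on $V$ can be sampled efficiently from the values of the uncovered variables and the defects $\nu_{f,uv}$ with $\{u,v\}\not\subseteq C_f$. The procedure does not use the constant term of $q_f$ if its anchor is in $C_f$.*

*Proof.* Call a choice of $a$, $\nu$, and constant terms *consistent* if $\sum_{uv}\nu_{f,uv}=q_f(a)$ for all $f$. Consider two consistent choices that differ only in covered variables, in defects inside $C_f$, and in constants placed at nodes of $C_f$. We map solutions for the first to solutions for the second.

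For each variable that differs, flip its share at a fixed holder in its core. For a check $f$, the equations that now fail belong to nodes of $C_f$ or to edges with an end in $C_f$. Repair each edge equation by flipping the bit held at such an end. By consistency, an even number of node equations then fail. Pair these nodes by paths in $C_f$, and flip both bits on each edge of each path.

For fixed shares, this map is a translation of the bits $c$. It is therefore a bijection, and it changes no revealed state. Both choices give the same distribution on $V$.

To sample, set all the unknown data to zero. If a check $f$ becomes inconsistent, then $C_f$ is nonempty, and we add the constant 1 at one of its nodes. Then choose uniform shares with the required sums, and a uniform solution of the linear equations (2) and (3). □

**Lemma 3.** *For every $\delta>0$ there is $C$ with the following property. Let $d\ge3$ and $0<p<1$, and suppose that either*

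*(i) $p/(1-p)\ge C/d$, or*

*(ii) $p>1/(d-1)$ and all checks are affine.*

*Then there are a constant $\theta>0$, an efficiently samplable host of degree at most $d$, and an efficient rule for choosing a cover given $V$, such that:*

- *every core contains at least a $\theta$ fraction of its block;*
- *the set $E$ of uncovered vault variables satisfies $\Pr[S\subseteq E]\le\delta^{|S|}$ for all $S$, over the choice of the host and $V$.*

*The construction depends only on the sites and lists. In case (i) we can take $\theta=p/2$.*

*Proof.* We describe the blocks, and in each block a candidate core that may fail to exist. A vault site is covered if it and all neighboring vault sites have candidates, and its candidate is adjacent to each of theirs. Displays are attached as pendant paths.

It suffices to make the probability that a given site is uncovered smaller than a suitable constant depending on $\delta$. Indeed, these events will be mutually independent for sites at pairwise distance at least 3, and any $S$ meets at least $|S|/(24(\Delta^2+1))$ such sites.

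(i) We use one of two hosts. In the first, a block is a clique of $\lceil C_0/p\rceil$ holders, and neighboring vault blocks are completely joined. The candidate is the set of hidden nodes, provided it is at least a $p/2$ fraction of the block. By the Chernoff bound, this works for a large $C_0=C_0(\delta)$. The degree is at most $C_1/p$, where $C_1=2(\Delta+1)C_0$.

In the second, a block is a path of $\Delta+1$ nodes with one holder, and each node has at most one edge leaving the block. The candidate is the whole block, provided it is hidden. This host has degree 3, and works when $p\ge p_0$ for some $p_0=p_0(\delta)<1$.

Set $C=C_1/(1-p_0)$. Then (i) implies $p\ge p_0$ or $d\ge C_1/p$.

(ii) Choose $\kappa>0$ with $p(1-\kappa)d(d-1)>(1-\kappa)d+\kappa$. Take a random graph on $N$ nodes, of which a fraction $\kappa$ are leaves and the rest have degree $d$. Retain leaves with probability $p'$ and other nodes with probability $p$. By [17, Theorem 3.5], the size of the largest retained component, divided by $N$, converges in probability to
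$$p(1-\kappa)(1-\xi^d)+p'\kappa(1-\xi),$$
where $\xi\in(0,1)$ does not depend on $p'$. Deleting leaves does not disconnect a component. Comparing $p'=p$ with $p'=0$ therefore shows that, with probability $1-o(1)$, some hidden component contains at least $\theta N$ leaves, where $\theta=p\kappa(1-\xi)/2$.

By averaging, this holds for a fixed graph. At most $1/\theta$ of its components have $\theta N$ leaves, and they are hidden independently. So it holds for one connected component $H$. Each block is a copy of $H$, with all nodes holders. Its candidate is a hidden component with at least $\theta N$ leaves.

In each block, order the leaves independently at random, and reserve $g=\lfloor\theta N/(2\Delta)\rfloor$ consecutive leaves for each neighboring vault site. Join the two corresponding groups by a matching, in order. Attach a display, if there is one, to any leaf. Leaves now have degree at most 3.

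Given that two neighboring blocks have candidates, each successive matching edge joins them with conditional probability at least $\theta^2/4$. They are nonadjacent with probability at most $(1-\theta^2/4)^g$. A sufficiently large constant $N$ completes the proof. □

In both reductions we choose the constants in the following order. First take $\delta=10^{-4}/K$ and the host of Lemma 3. Take a display length $r$ with $p^r\le10^{-3}$. Take $\eta\le10^{-4}/(K+r)$, also smaller than an absolute constant required in Section 4. Finally, take $\varepsilon$ so that every penalty is at most $\eta$.

## 4 NP-Hardness of SAMP

We reduce from the following problem. A randomized polynomial-time algorithm for it implies NP = RP [1, Lemma 2].

**Problem CKTDIST**

INPUT: A circuit of AND and NOT gates.

PROMISE: The circuit is satisfiable, and its first input has the same value $\beta$ in every satisfying assignment.

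PROBLEM: Find $\beta$.

The vault enforces only affine relations. Multiplications must be checked at the tips, a small fraction of which leak or are wrong. We protect them by algebraic-geometric secret sharing [18], which has been used in a similar way to purify leaky correlations [19].

Let $\mathbb F=\mathbb F_{256}$, and let $t$ be a power of 16. In time polynomial in $t$ one can construct linear codes $L,L'\subseteq\mathbb F^{15t}$ such that:

- the projection of $L$ to any $2t$ coordinates is onto;
- the coordinatewise product $X*Y$ lies in $L'$ whenever $X,Y\in L$;
- a nonzero word of $L'$ has at most $8t$ zeros.

Indeed, the Garcia–Stichtenoth tower [20] has a curve over $\mathbb F$ of genus at most $t$, with $15t$ rational points besides a point at infinity. Evaluate at these points the functions whose only pole is at infinity, of order at most $4t$ for $L$ and $8t$ for $L'$. The first property follows from Riemann–Roch, and the others from counting poles. Generator matrices are computed in [21].

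*Proof (of Theorem 1).* **The models.** Let $t$ be the least power of 16 that is at least the size of the circuit. Give each input and each AND gate its own coordinate among the first $t$, with coordinate 1 going to the first input. Call the last $14t$ coordinates *positions*.

The variables of $\Psi$ are the bits of words $X,Y\in L$ and $Z\in L'$, and two more bits $y,z$. We impose the following conditions, which are affine over $\mathbb F_2$.

- The first $t$ coordinates of $X,Y,Z$ lie in $\mathbb F_2$, and the unused ones are zero.
- At an input $i$, we have $X_i=Y_i=Z_i$.
- At an AND gate $i$, the values $X_i,Y_i$ are its arguments. Each is a coordinate of $Z$, possibly negated.
- The output is 1, and $z=y+Z_1$.

Partial sums reduce the equations to three variables each without changing the number of solutions. So $|\mathcal X|\le2^{360t+1}$. Call a solution *honest* if $Z=X*Y$. Honest solutions exist, and each encodes a satisfying assignment. Hence each has $z=y+\beta$.

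Mark $y$, $z$, and the 24 bits at each position. The tips at position $i$ form one site, with eight quadratic checks expressing $\tilde X_i\tilde Y_i=\tilde Z_i$. Add a display of $\tilde z$. Finally add the check $\tilde y+b$, anchored at a uniformly random node of its block. Section 3 turns this system into a model $M_b$. We use the same host and anchor for $b=0$ and $b=1$.

**Typical samples are honest.** Summing over the display variables contributes a constant factor, which we ignore. Normalize so that a pair $(\omega,x)$ has weight $P(\omega)$ times the penalties of the violated checks on tips. One honest $x$ with $y=b$ already contributes
$$P[e=0]\ge\exp(-K\eta(336t+2))\ge2^{-t}.$$
Assignments with wild syndromes contribute at most $2^{-k}|\mathcal X|\le2^{-2t}$.

Let $F(\omega)$ be the set of positions at which $e(\omega)$ is nonzero. A position is *faulty* if it is in $F(\omega)$ or one of its eight checks is violated. Fix $x$ and a set $S$ of $t/2$ positions. By Lemma 1(b), the weight of the syndromes for which all of $S$ is faulty is at most
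$$\mathbb E_P\prod_{i\in S}\big(\eta+\mathbf 1[i\in F(\omega)]\big)\le(\eta+24K\eta)^{t/2}.$$
The sum over $x$ and $S$ is at most $2^{374t+1}(25K\eta)^{t/2}$. This is below $2^{-2t}$ once $\eta$ is below an absolute constant.

Thus, except with probability $2^{1-t}$, the syndrome is tame and fewer than $t/2$ positions are faulty. In that case $Z-X*Y\in L'$ has more than $8t$ zeros, so $x$ is honest. For honest $x$, the faulty positions are exactly $F(\omega)$. We may therefore condition on the event that $\omega$ is tame, $x$ is honest, and $|F(\omega)|<t/2$.

**Simulation.** Let $J$ be the set of positions with a leaked bit. Call the choice of host, anchor, and $V$ *good* if:

- $E$ is sparse, $|J|\le t/2$, and $y$ does not leak;
- some node of the display is revealed;
- the anchor lies in the core of $\tilde y$.

By Lemmas 1(c) and 3 and Markov's inequality, the first two items hold with probability at least $1/2$. They imply that $\tilde y$ is covered. The anchor is chosen independently, so the choice is good with probability at least $\theta/2=p/4$.

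Fix a good choice. We show how to sample $\mu_{M_b|V}$ efficiently, with error $2^{-\Omega(t)}$, given only the bit $b+\beta$.

Let $\psi_i(X_i,Y_i,e)$ be the product of the penalties incurred at position $i$ when its tips read $(X_i,Y_i,X_iY_i)+e$. Let $\phi_i(e)$ be its average over uniform $X_i,Y_i$. Both equal 1 when $e=0$.

For any set $U$ of at most $t$ positions, the triple $(X_U,Y_U,y)$ is uniform over honest solutions. This is because $L$ projects onto $U$ together with the first $t$ coordinates. Taking $U=J\cup F(\omega)$ gives the following description of the conditioned distribution.

1. The syndrome $\omega$ has law $P_\phi$, conditioned on $|F(\omega)|<t/2$.
2. Given $\omega$, the pairs $(X_i,Y_i)$ for $i\in U$ are independent, with probabilities proportional to $\psi_i$. Also $Z_i=X_iY_i$.
3. The value $\sigma$ of the check $\tilde y+b$ and the values of the display checks are independent of each other and of the above. Each such check $f$ is violated with probability $\eta_f/(1+\eta_f)$.
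4. We have $z=\sigma+e_y(\omega)+(b+\beta)$.

By Lemma 1(b), we can sample $P_\phi$, and the conditioning in step 1 removes probability at most $2^{14t}(24K\eta)^{t/2}\le2^{-2t}$. So all four steps can be carried out efficiently, with exponentially small error.

These steps determine the value of every check, every display variable, and every leaked coordinate. From the check values we sample the defects. Lemma 1(c) then supplies the variables in $E$, and Lemma 2 supplies the states on $V$. Since the anchor is in the core, Lemma 2 does not need $b$.

Step 4 and Lemma 1(b) also show that the first revealed display variable equals $b+\beta$ with probability at least $0.99$. Hence every good choice satisfies the promise of SAMP.

**The reduction.** Suppose $D$ has failure rate below $p/20$. By majority vote, make its success probability $0.99$ on the promised inputs where it does not fail. Draw the host, anchor, and $V$ until they are good. Run $D(M_0,M_1,V)$, answering its queries with the simulation for $b+\beta=0$. These answers are exponentially close to those of $S_\beta$.

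For large $t$, the probability that $D$ fails, given a good choice, is at most $(p/20)/(p/4)=1/5$. So we obtain $\beta$ with probability at least $0.8\cdot0.99-o(1)>2/3$. □

## 5 Samplable Models and the Exact Threshold

Near the threshold, Lemma 3 allows only affine checks. These suffice for LPN, provided that the noise stays private. We take the noise from defects inside the cores, which Lemma 2 does not use.

*Proof (of Theorem 2).* **The models.** Choose $A\in\mathbb F_2^{6m\times2m}$ and $a_0\in\mathbb F_2^{6m}$ uniformly. Let $\Psi$ express
$$z=As+ya_0+u,\qquad s\in\mathbb F_2^{2m},\quad y\in\mathbb F_2,\quad u,z\in\mathbb F_2^{6m}.$$
Use partial sums that list each variable even when its coefficient is zero. The host, the cover, and the leaked set are then independent of $(A,a_0)$.

Mark $y$ and all $u_j$ and $z_j$. Add the checks $\tilde u_j$, a display of each $\tilde z_j$, and the check $\tilde y+b$ with a uniformly random anchor. Let $M_b$ be the resulting model on the host of Lemma 3(ii).

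For every tame $\omega$, some secret satisfies all the checks on tips. So the syndrome is wild with probability at most $2^{-k}|\mathcal X|$, which is exponentially small. Condition on its being tame.

The variables $s,y,u$ are free in $\Psi$. It follows that $\omega$ has law $P$, that $s$ is uniform, and that the defects of the added checks are bits of mean $\rho=\varepsilon/(1+\varepsilon)$, all mutually independent. These data determine the secret. By Lemma 1 and linear algebra, the whole of $\mu_{M_b}$ can therefore be sampled efficiently with negligible error.

Call the choice of host, anchor, and $V$ *good* if:

- $E$ is sparse, $y$ does not leak, and at most $m$ of the $u_j$ leak;
- at most 1% of the displays are entirely hidden;
- the anchor lies in the core of $\tilde y$.

As before, this has probability at least $\theta/2$. Fix a good choice.

**The promise.** The first revealed variable of display $j$ differs from $(As+ya_0)_j$ with probability at most $2K\eta+(r+1)\eta\le10^{-3}$. So with probability at least $0.95$, the observer sees $As+ya_0$ with at most 3% of its coordinates wrong or missing.

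By a union bound, for all but an $o(1)$ fraction of $(A,a_0)$, every nonzero $(s,y)$ gives a word of relative weight at least $0.1$. An unbounded observer can then recover $y$, which equals $b$ with probability at least $0.99$. The promise follows.

**Simulation.** Let $J$ be a set of exactly $m$ indices that contains every $j$ for which $u_j$ leaks. For $j\notin J$, choose an edge inside the core of $\tilde u_j$, and let $\pi_j$ be its defect for the check $\tilde u_j$. Put $\pi_j=0$ for $j\in J$.

Let $T$ consist of $\omega$ and all other defects. It is efficiently samplable, independent of $(s,\pi)$, and its law does not depend on $b$. It determines $y+b$ and $u+\pi$. Hence
$$z=(As+\pi)+ba_0+z^0(T)$$
for an efficiently computable $z^0$.

The pair $(T,z)$ determines all leaked coordinates and display variables. By Lemmas 1(c) and 2, the states on $V$ can be generated from $(T,z)$ by a procedure that does not use $b$. On inconsistent data, let it return a fixed output.

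Given a vector $v$, run this procedure with $z=v+ba_0+z^0(T)$. If $v=As+\pi$, the output is a sample of $\mu_{M_b|V}$, up to negligible error. If $v$ is uniform, the output is independent of $b$.

**Pseudorandomness.** We claim that, given $A$, polynomially many independent vectors $As+\pi$ are indistinguishable from uniform ones. By a hybrid argument, it suffices to treat one vector.

The rows indexed by $J$ have rank $m$ except with probability $2^{-m}$. Conditioned on this, and listing those rows first, $A$ is distributed as
$$\begin{pmatrix}I&0\\A'&A''\end{pmatrix}G,$$
where $A',A''\in\mathbb F_2^{5m\times m}$ are uniform and $G$ is a uniform invertible matrix, all independent. Writing $Gs=(s',s'')$, we get
$$As+\pi=\big(s',\ A's'+(A''s''+\pi_{\bar J})\big).$$
Under LPN, the inner parenthesis can be replaced by a uniform vector, which makes the whole vector uniform. This proves the claim.

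**The reduction.** Suppose $D$ has failure rate below $c=\theta/10$, and amplify it as before. Draw a good choice and a uniform $b$, and answer each query of $D$ by the simulation with a fresh vector $v$. With vectors $As+\pi$, the algorithm finds $b$ with probability at least $0.8\cdot0.99-o(1)$. With uniform vectors, it does so with probability at most $1/2$. This contradicts the claim. □

## A The Algorithm Below the Threshold

The algorithm compares local conditional probabilities, as in [5]. Percolation has been used before to bound the range of dependence in a partially observed field [22].

*Proof (of Theorem 3).* Let $p(d-1)<1$. After its first step, the exploration of a hidden component is dominated by a subcritical branching process with bounded offspring. The size of the component therefore has an exponential tail. With probability $1-o(1)$, all hidden components in both graphs have $O(\log n)$ nodes. Assume that this holds.

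Write $\mu_b=\mu_{M_b|V}$. For $v\in V$, let $N(v)$ consist of the other revealed nodes that, in one of the two graphs, are adjacent to $v$ or to a hidden component adjacent to $v$. Then $|N(v)|=O(\log n)$. Under either model, the law of $v$ given the other revealed nodes depends only on $N(v)$. It can be computed in polynomial time by summing over the adjacent hidden components. By softness, every symbol at every node has probability at least $\kappa=\lambda^d/|\Sigma|$ under any conditioning on other nodes.

Suppose that all these conditional probabilities agree in the two models within a factor $e^{1/(10n)}$. Then changing one coordinate changes $\mu_0/\mu_1$ by a factor of at most $e^{1/(5n)}$. The ratio is at least 1 somewhere, so $\mu_0\ge e^{-1/5}\mu_1$ everywhere. The statistical distance is then at most $1-e^{-1/5}<1/3$, contrary to the promise.

So there are a node $v$, a symbol, and a pattern on $N(v)$ for which the two conditional probabilities differ by at least $\kappa/(10n)$. Exhaustive search finds them in polynomial time. The pattern has probability at least $\kappa^{|N(v)|}=n^{-O(1)}$ under both models. Polynomially many samples therefore estimate the conditional probability well enough to identify $b$.

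For arbitrary $p$, run the same search on the full distributions $\mu_{M_0}$ and $\mu_{M_1}$, whose distance is also at least $1/3$. It returns a test that does not depend on $V$ and reads at most $2d+1$ nodes. All of them are revealed with probability at least $(1-p)^{2d+1}$. □
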